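# Exactly Independent Explanations of the Same Data: A Sharp Impossibility Result for Unsupervised Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Locatello et al. (2020) showed that every factorized prior is preserved by infinitely many bijections whose Jacobian has no zero entry. Such a bijection can still leave each latent factor strongly correlated with its image. We prove that this statistical dependence can be removed exactly, for every prior with a density, factorized or not. For any $N$, a generative model with $d>1$ factors has $N$ equivalent versions with the same prior. They are related by bijections whose (approximate) Jacobians have no vanishing minor, and groups of factors from different versions are mutually independent whenever they contain at most $d$ factors in total. The number $d$ is optimal. As a consequence, no $d$-dimensional representation has a mean correlation coefficient above $N^{-1/2}$ on average over the versions, and no family of $N$ versions gives a better bound. The result follows from a more general one: deterministic bijections can reproduce all $d$-dimensional marginals of any joint density. For smooth priors, smooth diffeomorphisms achieve the independence up to an arbitrarily small error in total variation.

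## 1. Introduction

A latent variable model produces an observation $\mathbf x$ by drawing factors $\mathbf z\in\mathbb R^d$ from a prior $P$ and passing them through a conditional distribution $P(\mathbf x\mid\mathbf z)$. Unsupervised disentanglement seeks a representation $r(\mathbf x)$ whose coordinates track the individual factors, using samples of $\mathbf x$ alone. Success is usually scored by a matrix of statistical relations between factors and codes. The mutual information gap (MIG) of Chen et al. (2018) and the mean correlation coefficient (MCC) are two examples.

The standard obstruction is Theorem 1 of Locatello et al. (2020). If $d>1$ and $P$ has a density $\prod_i p(z_i)$, then infinitely many bijections $f$ of $\operatorname{supp}(\mathbf z)$ preserve $P$ and satisfy $\partial f_i/\partial u_j\ne0$ almost everywhere, for all $i,j$. The observations cannot reveal whether $\mathbf z$ or $f(\mathbf z)$ is the ground truth. In a footnote, the authors anticipate a similar result for priors that do not factorize.

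A Jacobian without zeros says little about the scores, however. For a standard Gaussian prior, their maps are orthogonal matrices. Their explicit Householder family leaves an MCC of at least $1-2/d$ between $\mathbf z$ and $f(\mathbf z)$, and every orthogonal matrix leaves at least $d^{-1/2}$ (Appendix D). We ask how unrelated two equally good explanations of the data can be.

### 1.1 Our Contributions

- We strengthen both the hypothesis and the conclusion of the impossibility theorem. The prior may be any density, and factors from different explanations are exactly independent up to order $d$ (Theorem 1).
- We show that order $d+1$ is impossible. In general, the maps also cannot be continuous, and their derivatives must be understood in the approximate sense (Proposition 2).
- We bound the MCC and MIG of every unsupervised method. The MCC bound is optimal, including its constant (Corollary 3).
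- We prove that any joint density of several latent vectors can be imitated up to order $d$ by deterministic bijections (Theorem 4). This is the main technical result.
- We give a version for smooth diffeomorphisms (Theorem 5).

### 1.2 Roadmap

Section 2 reviews earlier work, and Section 3 states the main result. Sections 4, 5 and 6 treat learning, evaluation and smoothness. Section 7 concludes. All proofs are in the appendices.

## 2. Other Related Work

Measure-preserving maps have served as spurious solutions of nonlinear independent component analysis since Hyvärinen and Pajunen (1999). Khemakhem et al. (2020) point out that non-identifiability also affects priors that do not factorize. Buchholz et al. (2022) establish it for volume-preserving mixing. These results give alternative latent variables, but do not make them independent of the original ones. Positive results restrict the generative model, for instance to conformal mixing (Buchholz et al., 2022) or to analytic mixing of non-smooth sources (Manring and Huang, 2026). Joshi et al. (2026) study failure modes of the scores.

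It has long been known that couplings induced by bijections approximate independence in the weak topology (Kimeldorf and Sampson, 1978). They approximate arbitrary couplings as well; see Brenier and Gangbo (2003) and Beiglböck et al. (2022). The closest exact results we know are the independent complements of Sudakov (1979) and the theorem of Gutmann et al. (1991), which replaces a density bounded by one with an indicator having the same marginals. Gladkov et al. (2020) study measures with prescribed $k$-dimensional marginals, including signed solutions and positive solutions for nearly uniform data. Our problem requires the solution to lie on the graph of approximately differentiable bijections.

Several ideas in the proofs are borrowed. The factorized case is a short application, on the torus, of the polynomial construction of $d$-wise independent variables (Joffe, 1974). The general case uses the Lusin theorem of Alberti (1991), the decomposition of Hoeffding (1948), and a purification step in the spirit of Dvoretzky et al. (1951) and Gutmann et al. (1991). Setting mass aside to absorb the error of a partial solution is a strategy from design theory (Keevash, 2014; Glock et al., 2023).

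## 3. Impossibility Result

Throughout, "almost everywhere" for a map on the latent space refers to the prior. We call a map *approximately differentiable* if almost all of its domain is covered by countably many Borel sets, on each of which it agrees with a $C^1$ map defined on an open set. Its Jacobian is the Jacobian of that map, which is well defined almost everywhere. Every Borel map with ordinary partial derivatives almost everywhere has this property (Whitney, 1951), and the two Jacobians then agree almost everywhere. For $S\subseteq\{1,\dots,d\}$ we write $\mathbf z_S=(z_i)_{i\in S}$.

**Theorem 1.** *Let $d>1$ and $N>1$, and let $\mathbf z\sim P$ have any density on $\mathbb R^d$. There are Borel bijections $f^1=\mathrm{id},f^2,\dots,f^N$ of $\operatorname{supp}(\mathbf z)$ such that the vectors $\mathbf z^n=f^n(\mathbf z)$ satisfy the following.*

*(i) Each $\mathbf z^n$ has distribution $P$.*

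*(ii) For $l\neq n$, the map $f^n\circ(f^l)^{-1}$ is approximately differentiable. Almost everywhere, every minor of its Jacobian is nonzero, and in particular every entry is.*

*(iii) The vectors $\mathbf z^1_{S_1},\dots,\mathbf z^N_{S_N}$ are mutually independent whenever $|S_1|+\dots+|S_N|\le d$.*

*If the density factorizes, one may take $N=\infty$, and the derivatives in (ii) are ordinary derivatives on the support.*

The factorized case contains the theorem of Locatello et al. (2020). For a general prior, $N$ is arbitrary, so we again obtain infinitely many completely entangling bijections. This is the extension anticipated in their footnote.

To interpret the theorem, fix any $P(\mathbf x\mid\mathbf z)$. Let *model $n$* draw $\mathbf z^n\sim P$ and then draw $\mathbf x$ from $P(\mathbf x\mid (f^n)^{-1}(\mathbf z^n))$. All $N$ models have the same prior and the same distribution of observations. The full latent vector of each determines those of the others. Yet a representation that recovers the factors of one model perfectly is of no use coordinate by coordinate in any other model. Even $d-1$ of its coordinates together carry no information about any single factor there.

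The next result shows that three natural strengthenings are false.

**Proposition 2.** *Let $d>1$, let $\mathbf z\sim P$ have a density, and let $f$ be a Borel map that preserves $P$.*

*(a) If $f$ is approximately differentiable and $|S|+|T|>d$, then $\mathbf z_S$ and $f(\mathbf z)_T$ are dependent.*

*(b) If $\operatorname{supp}(\mathbf z)=\mathbb R^d$ and $f$ is a continuous bijection, then for every $i$ there is a $j$ such that $z_i$ and $f_j(\mathbf z)$ are dependent.*

*(c) There is a density on $[0,1]^d$, with values in $[1/2,3/2]$, for which $z_1$ and $f_1(\mathbf z)$ are dependent whenever the ordinary derivative $\partial f_1/\partial u_1$ exists almost everywhere.*

## 4. How Well Can an Unsupervised Method Score?

The output of an unsupervised method has the same distribution in all $N$ models, whatever the sample size. It therefore suffices to bound the scores of a fixed representation $r(\mathbf x)\in\mathbb R^k$, where $k\ge d$. When second moments are finite, let

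$$\mathrm{MCC}_n(r)=\max_{\pi}\frac1d\sum_{i=1}^d\big|\operatorname{corr}(r_{\pi(i)}(\mathbf x),z^n_i)\big|.$$

The maximum is over injections $\pi$, and correlation with a constant is zero.

**Corollary 3.** *For the models of Theorem 1 and every $r$,*

$$\frac1N\sum_{n=1}^N\mathrm{MCC}_n(r)\le\sqrt{\frac{k}{dN}}.\tag{1}$$

*If each code is quantized to at most $B$ values, then, in nats,*

$$\frac1N\sum_{n=1}^N\max_{i,j}I\big(r_j(\mathbf x);z^n_i\big)\le\frac{k(B-1)}N.\tag{2}$$

*For $k=d$, the bound (1) is optimal. If $\mathbf z$ is a function of $\mathbf x$, then for any $N$ bijections that preserve $P$, some $r$ has average MCC at least $N^{-1/2}$.*

### 4.1 Implications

The binned MIG is at most the largest mutual information divided by the smallest entropy of a binned factor. Those entropies are the same in all models, so the average MIG is $O(1/N)$. The family of models is chosen before the method. For large $N$, every method therefore scores close to zero on most members of the same family.

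## 5. Which Relations Between Factors and Codes Can Occur?

Independence is only one possible pattern. In fact, bijections can reproduce every pattern that a noisy channel with a density can produce.

**Theorem 4.** *Let $d>1$ and $N>1$. Let $\nu$ be a distribution with a density on $(\mathbb R^d)^N$, with marginals $P_1,\dots,P_N$, and let $\mathbf z\sim P_1$. There are Borel bijections $f^n:\operatorname{supp}P_1\to\operatorname{supp}P_n$, with $f^1=\mathrm{id}$, that satisfy (ii) of Theorem 1 and the following property. Any $d$ of the $dN$ coordinates of $(f^1(\mathbf z),\dots,f^N(\mathbf z))$ have exactly the same joint distribution as under $\nu$.*

The proof moves a fixed fraction of $\nu$ onto pieces of $d$-dimensional surfaces. It then alters the remaining density so that no $d$-dimensional marginal changes, and repeats.

### 5.1 Implications

Take a standard Gaussian $\mathbf z$, an independent copy $\mathbf w$, and $0<\varrho<1$. Apply Theorem 4 to the law of $(\mathbf z,\varrho\mathbf z+\sqrt{1-\varrho^2}\,\mathbf w)$. We obtain a prior-preserving bijection with MCC equal to $\varrho$ and an exactly diagonal mutual information matrix. Its Jacobian nevertheless has no zero entry. Hence, for bijections of this regularity, no score computed from factor–code pairs can distinguish coordinatewise noise from complete entanglement in the Jacobian sense.

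## 6. Does Smoothness Help?

Proposition 2(b) shows that continuity can force some dependence. That dependence can be arbitrarily small.

**Theorem 5.** *Let $P$ be concentrated on a connected open set $\Omega\subseteq\mathbb R^d$, $d>1$, on which it has a positive $C^\infty$ density. For every finite $N$, maps satisfying (i)–(iii) of Theorem 1 can be chosen with the following property. For each $\varepsilon>0$ there are $C^\infty$ diffeomorphisms $\tilde f^n$ of $\Omega$ that preserve $P$ exactly, equal the identity outside a compact set, and satisfy*

$$P\big(\tilde f^n(\mathbf z)=f^n(\mathbf z)\text{ for all }n\big)\ge1-\varepsilon.$$

### 6.1 Implications

For these smooth models, all the independence statements in (iii) hold within $\varepsilon$ in total variation. Replacing $f^n$ by $\tilde f^n$ changes each correlation by at most the $L^2$ distance between the standardized factors, which tends to zero with $\varepsilon$. So (1) also holds up to an arbitrarily small error, uniformly in $r$.

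## 7. Conclusions

Every prior with a density admits arbitrarily many equivalent explanations of the data that are independent up to order $d$. No higher order is compatible with differentiability. Knowing the prior and assuming a smooth model therefore guarantees no positive score.

Two questions remain open. For priors that do not factorize, we obtain every finite $N$ but not a single infinite sequence. We also give no bound on the derivatives of our maps, so the results leave room for quantitative inductive biases. It would be useful to know the smallest dependence compatible with a given Lipschitz constant.

## Appendix A. Proof of Theorem 4

### A.1 Notation

Put $m=dN$ and split $\{1,\dots,m\}$ into *blocks* $I_1,\dots,I_N$ of size $d$. In this appendix $x$ is a point of $\mathbb R^m$, and $x^n=x_{I_n}$. An index set $J$ is *partial* if $|J|\le d$ and $J$ is not a block. A partial set omits an index of every block. Singletons are partial because $d>1$.

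Measures are finite, and nonnegative unless called signed. We write $\|\xi\|$ for total mass and $\xi_J$ for the marginal on $J$. Absolutely continuous (a.c.) measures are identified with finite Borel versions of their densities. For signed measures,

$$\xi\equiv\xi'\quad\text{means}\quad \xi_J=\xi'_J\ \text{ for all }|J|\le d.$$

Fix densities $p_n$ of $P_n$. A measure is *saturated* if, for every $n$, its marginal on $I_n$ is $p_n\mathbf 1_{A_n}$ for some Borel set $A_n$.

A *patch* is a nonzero measure $\sigma=\varphi_*(p_1\mathbf 1_K)$ with the following properties:

- $K\subset\mathbb R^d$ is compact, and $\varphi=(\mathrm{id},\varphi^2,\dots,\varphi^N)$ maps an open neighborhood of $K$ into $\mathbb R^m$.
- For every $|J|=d$, the map $\varphi_J$ is a $C^1$ diffeomorphism onto its image.
- $\sigma_{I_n}=p_n\mathbf 1_{\varphi^n(K)}$ for every $n$.

Our goal is a countable sum of patches $\mu$ with $\mu\equiv\nu$.

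We twice use *greedy exhaustion*: keep adding an admissible piece whose mass is at least half the supremum over admissible pieces. In both uses the total mass is bounded, and a piece admissible at the limit is admissible at every step. Hence no piece of positive mass is admissible at the limit.

We also need some integer matrices. Let $w(\tau)=\big(\binom\tau0,\dots,\binom\tau{d-1}\big)$. Vandermonde's formula gives

$$\det\big(w(\tau_1);\dots;w(\tau_d)\big)=\frac{\prod_{i<j}(\tau_j-\tau_i)}{\prod_{i=0}^{d-1}i!}.\tag{3}$$

For an integer $\ell\ge d$, let $M_n$ have rows $w(n\ell+1),\dots,w(n\ell+d)$. Then $\det M_n=1$, and any $d$ distinct rows of $M_1,M_2,\dots$ are linearly independent. If these rows do not all belong to one matrix, their determinant has absolute value at least $(\ell-d+1)/\prod_{i<d}i!$.

### A.2 Packing Patches

We use Theorem 1 of Alberti (1991) in the following form. A Borel vector field on a bounded open subset of $\mathbb R^d$ equals the gradient of a $C^1$ function outside a set of arbitrarily small Lebesgue measure.

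**Lemma 6.** *Let $Z\subseteq\mathbb R^m$ be a Borel set of positive Lebesgue measure on which every $p_n(x^n)$ is positive, and let $t>0$. There is a patch with $\varphi(K)\subseteq Z$ such that $\sigma_J$ has density at most $t$ for each partial $J$ of size $d$.*

*Proof.* Shrink $Z$, keeping positive measure, so that it is bounded and $p_n(x^n)\le R$ on $Z$ for some $R\ge1$. By Alberti's theorem, after shrinking again, there are $C^1$ functions $u_n$ with

$$\nabla u_n(x^n)=(p_n(x^n),0,\dots,0)\qquad(x\in Z).$$

Put $G_n(y)=(u_n(y),y_2,\dots,y_d)$, so that $\det DG_n(x^n)=p_n(x^n)$ for $x\in Z$. Let $\bar x\in Z$ be a density point. Each $G_n$ is invertible near $\bar x^n$. With $b_1=0$, define

$$\psi^n(s,b)=G_n^{-1}\big(G_n(\bar x^n)+M_ns+b_n\big).$$

The map $(s,b_2,\dots,b_N)\mapsto\psi=(\psi^1,\dots,\psi^N)$ is a $C^1$ diffeomorphism from a neighborhood of $0$ onto a neighborhood of $\bar x$.

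At $0$, the matrix $\partial\psi^n/\partial s$ is $M_n$ with its first row divided by $p_n(\bar x^n)\le R$. By (3), we can choose $\ell$ so large that $|\det\partial\psi_J/\partial s|>1/t$ at $0$ for all partial $J$ of size $d$. Restrict to a neighborhood on which these inequalities persist.

By Fubini's theorem, we can fix $b$ so that $\{s:\psi(s,b)\in Z\}$ has positive measure. On a small ball around a density point of this set, all the maps $\psi_J(\cdot,b)$ with $|J|=d$ are diffeomorphisms onto their images. Choose a compact subset of the set, of positive measure, inside this ball. Let $\sigma$ be the image of Lebesgue measure on it under $\psi(\cdot,b)$.

By change of variables, the partial marginals of size $d$ have density at most $t$. Since $\det M_n=1$, the marginal on $I_n$ has density $\det DG_n=p_n$ on the image of the compact set. Thus $\sigma$ is a patch with $\varphi=\psi\circ(\psi^1)^{-1}$. ∎

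**Lemma 7.** *If $\beta$ is a.c. and saturated, there is a countable sum of patches $\sigma$ with $\sigma_J\le\beta_J$ for all $|J|\le d$ and $\|\sigma\|\ge2^{-m-1}\|\beta\|$.*

*Proof.* Add patches by greedy exhaustion, subject to $\sigma_J\le\beta_J$ for all $|J|=d$. The inequalities for smaller $J$ follow by integration.

Write $\beta_{I_n}=p_n\mathbf 1_{A_n}$. The marginal $\sigma_{I_n}$ is a sum of restrictions of $p_n$ and is at most $\beta_{I_n}$. It therefore equals $p_n\mathbf 1_{A'_n}$ for some $A'_n\subseteq A_n$. Let

$$Z=\{x:\ \sigma_J(x_J)<\tfrac12\beta_J(x_J)\text{ for all }|J|=d\}.$$

Each condition fails on a set of $\beta$-measure at most $2\|\sigma\|$. If $\|\sigma\|<2^{-m-1}\|\beta\|$, then $\beta(Z)>0$, so $Z$ has positive Lebesgue measure.

Shrink $Z$ so that $\beta_J(x_J)\ge2t>0$ on it for all $|J|=d$. On $Z$ we have $x^n\in A_n\setminus A'_n$ and $\sigma_J+t\le\beta_J$. The patch from Lemma 6 can then be added to $\sigma$, a contradiction. ∎

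### A.3 Purification

The next lemma separates measures within one block. It will turn a small part of a measure into a saturated one.

**Lemma 8.** *Let $\xi_0,\dots,\xi_k$ be a.c. measures on $\mathbb R^m$, and fix $n$. There are a.c. measures $\tilde\xi_0,\dots,\tilde\xi_k$ such that:*

- *$\tilde\xi_j$ and $\xi_j$ have the same marginal on every index set that does not contain $I_n$;*
- *the marginals $(\tilde\xi_j)_{I_n}$ are mutually singular, and their sum is $\sum_j(\xi_j)_{I_n}$.*

*Proof.* It suffices to separate index $0$ from the others, since we can then repeat the argument on $1,\dots,k$. Regard the densities as one function $g(u,y)$, where $u=x^n$ and $y\in Y=\mathbb R^{m-d}\times\{0,\dots,k\}$. Let $Y_0$ be the part of $Y$ with index $0$, and let $Y_1$ be the rest. Define the overlap

$$\iota(g)=\int\min\Big(\int_{Y_0}g\,dy,\ \int_{Y_1}g\,dy\Big)\,du.$$

We claim that for every $\eta>0$ there is $g'\ge0$ with the same integrals as $g$ over $y$ and over each single coordinate $u_i$, and with

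$$\iota(g')\le\eta,\qquad\|g'-g\|_1\le4\iota(g).\tag{4}$$

Iterating with $\eta=2^{-1},2^{-2},\dots$ gives a Cauchy sequence in $L^1$. Its limit has the required marginals and zero overlap. So it remains to prove the claim.

Fix an integer $q\ge2$ and $h>0$. Tile $\mathbb R^d$ by the cubes $qh(v+[0,1)^d)$, $v\in\mathbb Z^d$. The *grid* of $u$ consists of the $q^d$ points of its cube that are congruent to $u$ modulo $h\mathbb Z^d$. Let $g^\flat(u,y)$ be the minimum of $g(\cdot,y)$ on this grid. For fixed $q$, continuity of translation in $L^1$ gives

$$\|g-g^\flat\|_1\le\sum_{v\in\{-q,\dots,q\}^d}\|g(\cdot+hv,\cdot)-g\|_1\longrightarrow0\qquad(h\to0).$$

Let $s(u)=\sum_i\lfloor u_i/h\rfloor\bmod q$. On each axis-parallel line of a grid, $s$ takes each value in $\{0,\dots,q-1\}$ exactly once.

On a grid where $g^\flat$ has positive mass, write

$$g^\flat(u,y)=a\big(\omega\,v(y)+(1-\omega)\,v'(y)\big),\qquad 0\le\omega\le\tfrac12.$$

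Here $v$ is a probability density on whichever of $Y_0,Y_1$ has less mass, and $v'$ is one on the other. If $\omega=0$, then $v$ is not used below. Put

$$\theta=\lfloor q\omega\rfloor/q,\qquad t=\frac{1-\omega}{1-\theta}\in[1-2/q,\,1],\qquad\chi(u)=\mathbf 1\{s(u)<q\theta\},$$

and define

$$g'=\big[g-ta(\theta v+(1-\theta)v')\big]+ta\big(\chi v+(1-\chi)v'\big).$$

On grids of zero mass, take $a=0$.

The bracket is nonnegative, because $t\theta\le\omega$ and $t(1-\theta)=1-\omega$. For each $u$, the last term lives on only one of $Y_0,Y_1$. So $\iota(g')$ is at most the integral of the bracket, which is at most $\|g-g^\flat\|_1+2\|g\|_1/q$. This is below $\eta$ if we take $q$ large and then $h$ small.

Finally, $g'-g=ta(\chi-\theta)(v-v')$. This integrates to zero over $y$. It sums to zero along each axis-parallel line of a grid, so it also integrates to zero over each $u_i$. Its $L^1(Y)$ norm, averaged over a grid, is $4ta\theta(1-\theta)\le4a\omega$. Integrating in $u$ gives $\|g'-g\|_1\le4\iota(g^\flat)\le4\iota(g)$. ∎

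### A.4 Extracting a Fixed Fraction

**Lemma 9.** *There is $c=c(d,N)>0$ such that every saturated a.c. measure $\zeta$ satisfies $\zeta\equiv\sigma+\zeta'$, where $\sigma$ is a countable sum of patches, $\|\sigma\|\ge c\|\zeta\|$, and $\zeta'$ is saturated and a.c.*

*Proof.* Set

$$\delta=\frac{2^{-m-1}}{1+10N8^m},\qquad\kappa=\frac{8^{-m}}{12}.$$

**Step 1: nearly uniform pieces.** A *brick* is a measure $\lambda L|_E$, where $\lambda>0$, $L$ is the uniform probability measure on a dyadic cube $C\subset\mathbb R^m$, and $E\subseteq C$ is Borel with $L(E)\ge1-\delta$. By the Lebesgue density theorem, every nonzero a.c. measure dominates a brick. Greedy exhaustion therefore writes $\zeta$ as a countable sum of bricks. Keep finitely many of them, with total mass at least $\|\zeta\|/2$.

Choose a power of two $h$ such that all their cubes have side at least $2h$. Put

$$H=\bigcup_{j\in\mathbb Z}[2jh,(2j+1)h),\qquad D=\mathbb R\setminus H.$$

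Each of $H$ and $D$ occupies half of every edge of these cubes.

**Step 2: an active part and a reserve.** Fix one of the bricks, and let $U=L(\cdot\mid D^m)$. This is a product measure with $U_J\le2^mL_J$ for every $J$. For partial $J$, put

$$e_J(x_J)=U\{a:(x_J,a_{J^c})\notin E\}.$$

Then $\int e_J\,dL_J\le2^m\delta$. Define

$$Z=\{x\in C:\ e_J(x_J)\le(10N2^m)^{-1}\text{ for all partial }J\}.$$

Markov's inequality and a union bound give $L(C\setminus Z)\le10N8^m\delta$. Since $L(H^m)=2^{-m}$, we get $L(E\cap Z\cap H^m)\ge2^{-m-1}$.

Let $E^\circ=\{x\in E:x^n\notin H^d\text{ for all }n\}$. The *active part* and the *reserve* of the brick are

$$\beta=\kappa\lambda L|_{E\cap Z\cap H^m},\qquad\rho=\lambda L|_{E^\circ}.$$

Their sum is at most the brick, and $\|\beta\|\ge2^{-m-1}\kappa\lambda$. Summing over the chosen bricks,

$$\zeta=\gamma+\sum(\beta+\rho)\qquad\text{with }\gamma\ge0.$$

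**Step 3: saturating the active parts.** For $n=1,\dots,N$ in turn, apply Lemma 8 to the current active parts together with the restriction of the current $\gamma$ to $\{x^n\in H^d\}$. The reserves are left untouched.

The $n$-th application preserves the partial marginals of each measure, and its marginals on the other blocks. It also preserves the total marginal on $I_n$. The measures involved have $I_n$-marginals concentrated on $H^d$, while all other mass has $x^n\notin H^d$. So afterwards the $I_n$-marginal of each active part is singular to that of everything else. It is therefore a restriction of $\zeta_{I_n}$, and hence of $p_n$.

We obtain

$$\zeta\equiv\tilde\gamma+\sum(\tilde\beta+\rho),$$

where all measures are a.c., each $\tilde\beta$ is saturated, and $\tilde\beta_J=\beta_J$ for partial $J$.

Apply Lemma 7 to each $\tilde\beta$, and call the resulting sum of patches $\tau$. For $\xi\in\{\tilde\beta,\tau\}$ and partial $J$,

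$$\xi_J\le\beta_J\le\kappa\lambda L_J.\tag{5}$$

Both measures are concentrated on $Z$, because $\beta$ is and each condition defining $Z$ involves only a partial set of coordinates.

We will show that, for each brick,

$$\rho+\tilde\beta-\tau\ \equiv\ \text{a nonnegative a.c. measure}.\tag{6}$$

This proves the lemma with $\sigma=\sum\tau$ and $c=2^{-2m-3}\kappa$. The remainder $\zeta'$ is then automatically saturated: the nonnegative density $\zeta'_{I_n}$ is a restriction of $p_n$ minus a sum of restrictions of $p_n$.

**Step 4: spreading out the error.** For $x\in Z$, let

$$W(x)=\{a\in C\cap D^m:(x_J,a_{J^c})\in E\text{ for all partial }J\}.$$

Then $U(W(x))\ge1-1/(10N)$. For $y\in\mathbb R^{I_n^c}$, let

$$V_n(x^n,y)=\{b\in C_{I_n}\cap D^d:(x_S,b_{I_n\setminus S},y)\in E\text{ for all }S\subsetneq I_n\}.$$

If $(b,y)\in W(x)$, then $b\in V_n(x^n,y)$. By Fubini's theorem and Markov's inequality, the condition

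$$U_{I_n}\big(V_n(x^n,a_{I_n^c})\big)\ge\tfrac34\tag{7}$$

fails for a set of $a$ of $U$-measure at most $4/(10N)$. Let $W'(x)$ consist of the $a\in W(x)$ that satisfy (7) for every $n$. Then $U(W'(x))\ge1/2$.

For $\xi\in\{\tilde\beta,\tau\}$, take $x$ according to $\xi$ and then $a$ according to $U(\cdot\mid W'(x))$. Let $\xi^{[J]}$ be the resulting measure of $(x_J,a_{J^c})$. For $|J|\le d$,

$$\xi^{[J]}\le2^{m+1}\,\xi_J\otimes L_{J^c},\tag{8}$$

so $\xi^{[J]}$ is a.c. If $J$ is partial, the point $(x_J,a_{J^c})$ lies in $E$ and has a coordinate from $D$ in every block. It thus lies in $E^\circ$, and (5) and (8) give $\xi^{[J]}\le2^{m+1}\kappa\rho$.

Now expand the point mass at $x$:

$$\delta_x=\sum_{T\subseteq\{1,\dots,m\}}\ \bigotimes_{j\in T}(\delta_{x_j}-\delta_{a_j})\otimes\delta_{a_{T^c}}.$$

A term has zero marginal on $J$ unless $T\subseteq J$. Dropping the terms with $|T|>d$ and multiplying out the others gives

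$$\delta_x\equiv\sum_{|J|\le d}c_J\,\delta_{(x_J,a_{J^c})}.$$

The coefficients do not depend on $x$ or $a$. They satisfy $|c_J|\le2^m$, and $c_J=1$ when $|J|=d$. Integrating, we get

$$\tilde\beta-\tau\equiv\sum_{J\text{ partial}}c_J\big(\tilde\beta^{[J]}-\tau^{[J]}\big)+\sum_{n=1}^N\big(\tilde\beta^{[I_n]}-\tau^{[I_n]}\big).\tag{9}$$

The first sum has absolute value at most $4\cdot8^m\kappa\rho$.

**Step 5: the block terms.** Fix $n$. Since $\tau_{I_n}\le\tilde\beta_{I_n}$, the measure

$$\vartheta=\frac{d\tau_{I_n}}{d\tilde\beta_{I_n}}(x^n)\,\tilde\beta^{[I_n]}$$

is at most $\tilde\beta^{[I_n]}$ and has the same $I_n$-marginal as $\tau^{[I_n]}$. The difference $\tilde\beta^{[I_n]}-\vartheta$ is nonnegative and a.c., so only $\vartheta-\tau^{[I_n]}$ needs attention.

Glue $\vartheta$ and $\tau^{[I_n]}$ along their common marginal. This gives a measure on triples $(x^n,y,y')$ under which $(x^n,y)$ follows $\vartheta$ and $(x^n,y')$ follows $\tau^{[I_n]}$. By (7), the set $V_n(x^n,y)\cap V_n(x^n,y')$ has $U_{I_n}$-measure at least $1/2$ for almost every triple. Draw $b$ from $U_{I_n}$ conditioned on this set. Its conditional law is at most $2^{m+1}L_{I_n}$.

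We have

$$\bigotimes_{j\in I_n}(\delta_{x_j}-\delta_{b_j})\otimes(\delta_y-\delta_{y'})\equiv0,$$

because an index set of size at most $d$ either omits an index of $I_n$ or equals $I_n$. Solving for the term that contains no coordinate of $b$ gives

$$\delta_{(x^n,y)}-\delta_{(x^n,y')}\equiv-\sum_{S\subsetneq I_n}(-1)^{d-|S|}\Big(\delta_{(x_S,b_{I_n\setminus S},y)}-\delta_{(x_S,b_{I_n\setminus S},y')}\Big).$$

All points on the right lie in $E^\circ$. By (5) and (8), the measures of $(x_S,y)$ and of $(x_S,y')$ are at most $2^{m+1}\kappa\lambda L_{S\cup I_n^c}$. So each point mass on the right integrates to a measure that is at most $4^{m+1}\kappa\rho$.

Over all blocks there are at most $N2^{d+1}\le2^{m+1}$ such terms. Their total is at most $8\cdot8^m\kappa\rho$.

Together with (9), this shows that $\tilde\beta-\tau$ is equivalent to a nonnegative a.c. measure plus a signed measure of absolute value at most $12\cdot8^m\kappa\rho=\rho$. This proves (6). ∎

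### A.5 Constructing the Bijections

The measure $\nu$ is saturated. Apply Lemma 9 to it and then to each successive remainder. After $j$ applications, the remainder has mass at most $(1-c)^j$. Hence the sum $\mu$ of all extracted patches satisfies $\mu\equiv\nu$.

Enumerate these patches as $(\varphi_j,K_j)$. Since $\mu_{I_n}=p_n$, the sets $\varphi_j^n(K_j)$ are disjoint up to $P_n$-null sets. Remove a $\mu$-null set from $\bigcup_j\varphi_j(K_j)$ to obtain a Borel set $\Gamma$ that projects injectively into $\operatorname{supp}P_n$ for every $n$. Remove in addition an uncountable $\mu$-null Borel subset of $\Gamma$.

Each projection $\Gamma_n$ is now a Borel set of full $P_n$-measure, with uncountable complement in $\operatorname{supp}P_n$. Define $f^n(x^1)=x^n$ for $x\in\Gamma$. Uncountable Borel subsets of $\mathbb R^d$ are Borel isomorphic, so $f^n$ extends to a Borel bijection between the supports. For $n=1$ we take the identity. The vector $(f^1(\mathbf z),\dots,f^N(\mathbf z))$ has law $\mu$.

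On the part of $\Gamma_l$ coming from patch $j$, the map $f^n\circ(f^l)^{-1}$ agrees with $\varphi^n_j\circ(\varphi^l_j)^{-1}$. Consider its minor with rows $T\subseteq I_n$ and columns $S\subseteq I_l$, and let $J=(I_l\setminus S)\cup T$. Up to sign, this minor is the Jacobian determinant of $(\varphi_j)_J\circ(\varphi_j^l)^{-1}$. It is nonzero by the definition of a patch. ∎

## Appendix B. Proof of Theorem 1

For finite $N$, apply Theorem 4 to $\nu=P^{\otimes N}$. It remains to prove the additional claims for a factorized prior.

We first construct a bijection $g_i$ from the support of $z_i$ onto $\mathbb T=\mathbb R/\mathbb Z$. Let $F$ and $Q$ be the distribution and quantile functions of $z_i$. Under $F\bmod1$, all but countably many values have exactly one preimage in the support. There are two kinds of exceptional value $c\in[0,1)$:

- $c$ has two preimages, which are the ends of a gap or the two ends of a bounded support.
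- $c=0$ has no preimage, which happens when the support is unbounded on both sides.

For each exceptional $c$, choose a strictly decreasing sequence $c_k\to c$ of non-exceptional values in $(0,1)$. Take these sequences to be disjoint. In the first case, send the preimage $\lim_kQ(c_k)$ to $c_1$, and send $Q(c_k)$ to $c_{k+1}$. In the second case, send $Q(c_1)$ to $0$, and send $Q(c_{k+1})$ to $c_k$. The result is a Borel bijection $g_i$, and $g_i(z_i)$ is uniform.

Choose the sequences close enough to their limits that the changes to $F$ and to $Q$ are absolutely summable. The only exception is the change to $Q$ in the second case, which is made at points accumulating only at $0$. A function that vanishes off a countable set and has summable values has bounded variation, so its derivative is zero almost everywhere. Thus $g_i$ and $g_i^{-1}$ have the same derivatives as $F$ and $Q$ almost everywhere. These are finite because $F$ and $Q$ are monotone, and positive because $F\circ Q=\mathrm{id}$.

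Let $g=(g_1,\dots,g_d)$, take the matrices $M_n$ of Appendix A.1 with $\ell=d$, and set

$$f^n=g^{-1}\circ M_nM_1^{-1}\circ g,\qquad n=1,2,\dots$$

Each $M_n$ is an automorphism of $\mathbb T^d$, so $f^n$ is a bijection that preserves $P$.

The vector $\mathbf u=M_1^{-1}g(\mathbf z)$ is uniform on $\mathbb T^d$, and $g(\mathbf z^n)=M_n\mathbf u$. By (3), any $d$ distinct rows of the $M_n$ form a nonsingular integer matrix. Such a matrix is a surjective endomorphism of $\mathbb T^d$ and so preserves the uniform distribution. This proves (iii).

By the chain rule, the Jacobian of $f^n\circ(f^l)^{-1}$ is almost everywhere $M_nM_l^{-1}$, multiplied on both sides by positive diagonal matrices. Each minor of $M_nM_l^{-1}$ is, up to sign, the determinant of $d$ distinct rows of $M_l$ and $M_n$. It is therefore nonzero, which proves (ii). ∎

## Appendix C. Proof of Proposition 2

(a) The law of $(\mathbf z_S,f(\mathbf z)_T)$ is concentrated on countably many $C^1$ images of subsets of $\mathbb R^d$. These are Lebesgue-null in dimension $|S|+|T|>d$. If the two vectors were independent, their joint law would have a density.

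(b) By invariance of domain, $f$ is a homeomorphism. Choose $R$ with $\sum_jP(|z_j|>R)<1$. The set $f^{-1}([-R,R]^d)$ is compact, so it misses $\{z_i>t\}$ for large $t$. This event has positive probability, and on it some $|f_j(\mathbf z)|$ exceeds $R$. If every $f_j(\mathbf z)$ were independent of $z_i$, we would get

$$1\le\sum_jP\big(|f_j(\mathbf z)|>R\mid z_i>t\big)=\sum_jP(|z_j|>R)<1.$$

(c) Enumerate as $q_1,q_2,\dots$ the densities $1+\frac12(\mathbf 1_C-|C|)$ on $[0,1]^{d-1}$, where $C$ ranges over the dyadic cubes, including the whole cube. Their span is dense in $L^1$. Partition $[0,1]$ into Borel sets $E_1,E_2,\dots$, each meeting every interval in positive measure. Such a partition is obtained by choosing disjoint nowhere dense compact sets of positive measure, one for each pair of an index and a rational interval, and assigning the rest to $E_1$. Define $p(s,y)=q_k(y)$ for $s\in E_k$.

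Suppose that $f_1(\mathbf z)$ is independent of $z_1$. Let $h=\arctan f_1-\mathbb E[\arctan f_1(\mathbf z)]$, and put

$$\Phi_k(s)=\int h(s,y)q_k(y)\,dy.$$

By independence, $\Phi_k$ vanishes almost everywhere on $E_k$, and hence on a dense set.

If $\partial f_1/\partial u_1$ exists almost everywhere, then for almost every $s$ the function $h(\cdot,y)$ is continuous at $s$ for almost every $y$. By dominated convergence, every $\Phi_k$ is continuous at such an $s$, so it vanishes there. It follows that $h=0$ almost everywhere. This is impossible, since $f_1(\mathbf z)$ has a density. ∎

## Appendix D. Proof of Corollary 3

Fix a code $r_j$ and any indices $i(1),\dots,i(N)$. The variables $z^n_{i(n)}$ are pairwise independent. Their spaces of centered square-integrable functions are therefore orthogonal.

Bessel's inequality gives $\sum_n\max_i\operatorname{corr}(r_j,z_i^n)^2\le1$. By the Cauchy–Schwarz inequality,

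$$\sum_n\mathrm{MCC}_n(r)^2\le\frac1d\sum_j\sum_n\max_i\operatorname{corr}(r_j,z^n_i)^2\le\frac kd.$$

A second application of Cauchy–Schwarz gives (1).

For (2), let $\pi_b=\Pr(r_j=b)$, where $b$ ranges over the values of positive probability. Mutual information is at most the $\chi^2$ divergence. Applying Bessel's inequality to each indicator $\mathbf 1\{r_j=b\}$ gives

$$\sum_nI(r_j;z^n_{i(n)})\le\sum_b\frac1{\pi_b}\sum_n\operatorname{Var}\big(\Pr(r_j=b\mid z^n_{i(n)})\big)\le\sum_b(1-\pi_b)\le B-1.$$

Maximizing over the indices and summing over $j$ proves (2).

For optimality, take any $N$ bijections that preserve $P$, and let $\bar z^n_i$ be the standardized factors. Averaging over signs shows that, for each $i$, some sum $r_i=\sum_n\pm\bar z_i^n$ has $\|r_i\|_2^2\ge N$. This sum is a function of $\mathbf x$, and

$$\sum_n|\operatorname{corr}(r_i,z_i^n)|\ge\|r_i\|_2\ge\sqrt N.$$

Averaging over $i$ completes the proof. ∎

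We also verify the two bounds quoted in Section 1. For standard Gaussian $\mathbf z$ and orthogonal $A$, the correlation matrix between $A\mathbf z$ and $\mathbf z$ is $A$. A Householder matrix has trace $d-2$, so its MCC is at least $1-2/d$. In general, the matrix $(A_{ij}^2)$ is doubly stochastic and hence an average of permutation matrices. Some permutation therefore has $\sum_i|A_{i\pi(i)}|\ge\sum_{i,j}|A_{ij}|^3\ge\sqrt d$.

## Appendix E. Proof of Theorem 5

Let $p$ be the density, with $p=0$ outside $\Omega$. In Lemma 6, replace Alberti's functions by

$$u_n(y)=\int_{\bar x^n_1}^{y_1}p(s,y_2,\dots,y_d)\,ds,$$

defined near $\bar x^n$. The gradient at $\bar x^n$ is as before, and $\det DG_n=p$ on a whole neighborhood. These are the only two properties used in that proof. All patch maps $\varphi_j^n$ are now $C^\infty$ and preserve the form $\omega=p\,du_1\wedge\dots\wedge du_d$ on their open domains in $\Omega$.

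Fix $n$. By inner regularity, there are finitely many disjoint compact sets, of total probability above $1-\varepsilon/(2N)$, on each of which $f^n$ agrees with one patch map. Their images are disjoint too. Choose disjoint open neighborhoods whose images under the patch maps remain disjoint. By Vitali's covering theorem, finitely many disjoint closed balls $B_1,\dots,B_k$ in these neighborhoods cover the compact sets up to probability $\varepsilon/(2N)$. It suffices to extend the patch maps from these balls to a compactly supported diffeomorphism of $\Omega$ that preserves $\omega$.

We use the disc theorem (Hirsch, 1976, Chapter 8, Section 3). Two orientation-preserving smooth embeddings of a closed $d$-ball in a connected oriented $d$-manifold without boundary differ by a compactly supported diffeomorphism.

Enlarge the balls slightly and treat them one at a time. At each step, apply the disc theorem in the complement of the images of the balls already treated. This complement is connected, because it is diffeomorphic to $\Omega$ with finitely many disjoint closed balls removed, and $d>1$. We obtain a compactly supported, orientation-preserving diffeomorphism $\Phi$ of $\Omega$ that agrees with the patch maps near $B_1,\dots,B_k$.

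We correct the density by the method of Moser (1965). The form $\Phi^*\omega-\omega$ has integral zero and compact support in the connected manifold $\Omega\setminus\bigcup_jB_j$. It therefore equals $d\eta$ for a smooth form $\eta$ with compact support there. Put $\omega_t=(1-t)\omega+t\Phi^*\omega$, and define a vector field $X_t$ by $\iota_{X_t}\omega_t=-\eta$. Its flow $\Psi_t$ is compactly supported, fixes the balls pointwise, and satisfies $\Psi_t^*\omega_t=\omega$. Thus $\tilde f^n=\Phi\circ\Psi_1$ is the required extension. A union bound over $n$ completes the proof. ∎

## References

G. Alberti. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100:110–118, 1991.

M. Beiglböck, G. Pammer, and S. Schrott. Denseness of biadapted Monge mappings. arXiv:2210.15554, 2022.

Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calculus of Variations and Partial Differential Equations*, 16, 2003.

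S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

R. T. Q. Chen, X. Li, R. Grosse, and D. Duvenaud. Isolating sources of disentanglement in variational autoencoders. *NeurIPS*, 2018.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 1951.

N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin. The multistochastic Monge–Kantorovich problem. arXiv:2008.07926, 2020.

S. Glock, D. Kühn, A. Lo, and D. Osthus. The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$. *Memoirs of the American Mathematical Society*, 284, 2023.

S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 19:1781–1797, 1991.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

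W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 12, 1999.

A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2, 1974.

S. Joshi, T. Saulus, W. Brendel, P. Brouillard, D. Sridhar, and P. Reizinger. Who guards the guardians? The challenges of evaluating identifiability of learned representations. arXiv:2602.24278, 2026.

P. Keevash. The existence of designs. arXiv:1401.3665, 2014.

I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

G. Kimeldorf and A. R. Sampson. Monotone dependence. *Annals of Statistics*, 6, 1978.

F. Locatello, S. Bauer, M. Lucic, G. Rätsch, S. Gelly, B. Schölkopf, and O. Bachem. A sober look at the unsupervised learning of disentangled representations and their evaluation. *Journal of Machine Learning Research*, 21, 2020.

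I. Manring and K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

J. Moser. On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120, 1965.

V. N. Sudakov. Geometric problems in the theory of infinite-dimensional probability distributions. *Proceedings of the Steklov Institute of Mathematics*, 141, 1979.

H. Whitney. On totally differentiable and smooth functions. *Pacific Journal of Mathematics*, 1, 1951.
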